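# Leakage of Optimal Wasserstein Privatisers

Claude

*Autonomous unpublished manuscript*

## Abstract

Wasserstein generative adversarial privacy networks [1] hide a private class by minimising 1-Wasserstein distances between the output distributions of the classes. We study privatisers that minimise this loss exactly, over all randomised maps within a mean square distortion budget, for equally likely classes.

For two classes, a loss $w$ implies a leak of $O(w^2\ln^{1+\varepsilon}(1/w))$ at all but a prescribed fraction of the budgets in a given range $(0,D_0]$. The constant depends on neither the data nor the dimension, and the bound is false for $\varepsilon=0$.

For three or more classes, we construct datasets on which both extensions proposed in [1], with their critics summed, have arbitrarily small loss while every optimal privatiser hides at most about one bit. For privatisers that see the class, a connected graph of equally weighted pairwise critics retains the two-class guarantee if and only if it is a tree.

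# 1. Introduction

## 1.1. Motivation

A privatiser distorts public data $X$ into an output $Z$ that should reveal little about a private class $Y$ [2]. The thesis [1] trains it to reduce the 1-Wasserstein distance $w$ between the outputs of two classes. A small $w$ does not imply privacy in general. For Lipschitz densities on a support of finite measure, and under an assumption on transport plans, [1] bounds the leaked information by $O(\sqrt w\ln(1/w))$.

That bound applies to all pairs of such densities, including pairs that no optimisation would produce. Section 4.1 of [1] therefore asks whether a privatiser trained to convergence does much better. Section 4.3 suggests two extensions to more classes: compare every pair of classes, or compare every class to the overall output.

We answer the first question for exact optimisation, and show that the answer does not survive either extension.

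## 1.2. Earlier work

Smoothness improves the exponent of $w$. Chae and Walker [3] bound total variation by $O(w^{\alpha/(\alpha+1)})$ for densities of Sobolev smoothness $\alpha$; see also [4]. Polyanskiy and Wu [5] prove that entropy is Lipschitz in Wasserstein distance for suitably regular densities. These bounds are at best linear. For arbitrary outputs with additive noise, that is unavoidable: a leaking pair can be given a small probability and placed far from the remaining mass. Our nearly quadratic bound uses optimality in place of smoothness.

The closest work we know is by Milne and Nachman [6], who minimise a quadratic transport cost plus the 1-Wasserstein distance to a fixed target. They show that the solution completes all short transports and shortens the long ones. This exact merging is the reason to expect privacy, and the privatiser in Appendix B is a two-sided version of theirs. The leakage rate, its sharpness and the multi-class results are, to our knowledge, new.

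We borrow three further ideas:

- Working with the positive and negative parts of the difference of two classes is familiar from fair regression [7].
- Discarding a small set of exceptional parameters follows Borel's growth lemma [8].
- The cancellation of sign patterns in Lemma C.1 follows McGarvey's construction of voting paradoxes [9].

## 1.3. Our contributions

For equally likely classes and exactly optimal privatisers:

- We bound the leak at most budgets, for two classes, and for a tree of critics when the privatiser sees the class. The data only needs a finite mean.
- We construct matching two-class examples, so that a single integral decides which rates are valid.
- We show that every other connected graph of equally weighted critics fails, as does comparison to the overall output.
- We show that with three or more classes, every system of critics fails when the privatiser cannot see the class.

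### 1.3.1. Structure of this paper

Chapter 2 fixes the model, Chapter 3 states the results and Chapter 4 discusses their limits. The appendices contain the proofs and counterexamples.

# 2. Privacy networks

## 2.1. Notation

A *dataset* is the law of a pair $(X,Y)$, where $Y$ is uniform on $\{1,\dots,n\}$, $X\in\mathbb R^k$ and $\mathbb E|X|<\infty$.

An *aware* privatiser is any randomised map from $(X,Y)$ to $Z\in\mathbb R^k$. A *blind* privatiser may only use $X$. The framework of [1] is aware, while the networks in its experiments are blind. We identify a privatiser with its output, and write $Q_y$ for the law of $Z$ given $Y=y$.

For a signed measure $\mu$ with total mass zero and a finite first moment, let
$$\|\mu\|=\max\Big\{\int\varphi\,d\mu:\ \varphi\text{ is 1-Lipschitz}\Big\}.$$
By Kantorovich–Rubinstein duality [10], this is the least cost of transporting $\mu_+$ to $\mu_-$. In particular, $\|P-Q\|$ is the 1-Wasserstein distance.

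## 2.2. Critics

A *system of critics* is a list $a_1,\dots,a_J\in\mathbb R^n$ of nonzero, pairwise nonparallel vectors, each with coordinate sum zero. Its *loss* is
$$C(Z)=\sum_{j=1}^J\Big\|\sum_y a_{jy}Q_y\Big\|.$$

A simple graph on the classes gives a system with one term $\|Q_y-Q_{y'}\|$ per edge. The first proposal of [1] is the complete graph. The second is the *mixture system*, with terms $\|Q_y-\frac1n\sum_{y'}Q_{y'}\|$, where $n\ge3$. The thesis leaves open how to combine the critics; we add them. For two classes we always use $C(Z)=\|Q_1-Q_2\|$.

Given 1-Lipschitz *test functions* $\varphi_1,\dots,\varphi_J$, put $\hat\varphi_y=n\sum_j a_{jy}\varphi_j$. Each $\hat\varphi_y$ is $\ell$-Lipschitz, where $\ell=n\sum_j\max_y|a_{jy}|$, and
$$C(Z)=\max_\varphi\ \mathbb E\,\hat\varphi_Y(Z).\tag{2.1}$$

## 2.3. Distortion versus loss

Fix one kind of privatiser, aware or blind. For a *budget* $D\ge0$, define
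$$w(D)=\inf\{C(Z):\mathbb E|Z-X|^2\le D\}.$$
A privatiser attaining this infimum is *optimal at budget $D$*. One always exists (Lemma A.1).

# 3. Optimal privatisers

## 3.1. Counterexample

Optimality does not give privacy at every budget. Let $X=1$ in the first class and $X=-1$ in the second. The loss is at least the difference of the output means. For $D<1$ the optimal privatiser is therefore $Z=(1-\sqrt D)X$. Its loss tends to zero as $D\to1$, yet it leaks the entire bit.

However, only a short interval of budgets combines a small loss with a large leak. We will see that this is always so for two classes.

## 3.2. Intermezzo: rates

A *rate* is a continuous nondecreasing function $\omega:[0,\infty)\to[0,1]$ that vanishes exactly at $0$ and reaches the value $1$. Let $w_1$ be the first point where $\omega=1$, and define
$$A(\omega)=\int_0^{w_1}\frac{u}{\omega(u)}\,du\ \in(0,\infty].$$
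Up to constants, $A(\omega)$ turns out to be the budget at which the rate $\omega$ becomes valid.

## 3.3. Main results

**Theorem 1.** *Suppose that either $n=2$ and the privatisers are aware or blind, or the critics form a tree on the $n$ classes and the privatisers are aware. Take any dataset, any rate $\omega$ and any $D_0>0$. For all budgets $D\in(0,D_0]$ outside a set of Lebesgue measure at most*
$$7\sqrt{A(\omega)D_0},$$
*every optimal privatiser satisfies*
$$I(Y;Z)\le\omega(C(Z))\ln n.$$
*Moreover, at every budget $D>0$, every optimal privatiser satisfies*
$$I(Y;Z)\le\frac{4\,\big(w(D/2)-w(D)\big)^2}{D}\ln n.\tag{3.1}$$

So $\omega$ is valid at most budgets once $D_0$ is much larger than $A(\omega)$. Below $A(\omega)/2$, it can be attained at every budget.

**Theorem 2.** *Let $n=2$. For every rate $\omega$ there is a dataset on the line such that, at every budget $0<D<A(\omega)/2$, every optimal privatiser, aware or blind, has $C(Z)>0$ and*
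$$I(Y;Z)=\omega(C(Z))\ln2.$$

**Corollary 3.** *For $0<\varepsilon\le1$ there is a constant $c_\varepsilon$, depending only on $\varepsilon$, with the following property. In the setting of Theorem 1, let $0<\gamma<1$. Outside a fraction $\gamma$ of the budgets in $(0,D_0]$, every optimal privatiser satisfies*
$$I(Y;Z)\le c_\varepsilon\,u^2\ln^{1+\varepsilon}(2+1/u)\,\ln n,\qquad u=\frac{C(Z)}{\gamma\sqrt{D_0}}.$$
*For $\varepsilon=0$ there is no such constant, even for $n=2$, $\gamma=\frac12$ and bounded data on the line.*

Theorem 1 is proved in Appendix A. Theorem 2 and Corollary 3 are proved in Appendix B.

## 3.4. Multiple classes

We say that a system of critics *overlooks $h$ nats* if, for every $\delta>0$, there is a finitely supported dataset with both of these properties:

- At every budget $D\in[0,1]$, every optimal privatiser has $C(Z)\le\delta$ and $I(Y;Z)\ge h-\delta$.
- Some blind privatiser has distortion at most $\delta$ and $I(Y;Z)\le\delta$.

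The second property says that privacy was available at almost no cost.

**Theorem 4.** *Let $n\ge3$, and consider aware privatisers and data in the plane.*

1. *The mixture system overlooks $\ln n$ nats, which is the entire secret.*
2. *The complete graph overlooks $\ln n$ nats if $n$ is odd, and $\ln(n/2)$ nats if $n$ is even.*
3. *Every connected graph containing a cycle overlooks $(\ln n)/n$ nats.*

**Theorem 5.** *Let $n\ge3$, and consider blind privatisers and data on the line. Every system of critics overlooks $\ln(n/2)$ nats.*

Both theorems are proved in Appendix C.

**Corollary 6.** *For aware privatisers and a connected graph of critics, the first bound of Theorem 1 holds for all datasets, with some constant in place of $7$, if and only if the graph is a tree.*

*Proof.* Theorem 1 covers trees. For any other graph, take $D_0=1$ and a rate with $A(\omega)$ so small that the exceptional set would have measure less than $1$. By Theorem 4 with $\delta$ small, there is a dataset for which every budget is exceptional. ∎

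# 4. Discussion

## 4.1. Theory versus practice

Theorem 1 needs no noise, densities or bounded support, and its constants do not grow with the dimension. Inequality (3.1) also suggests a test: optimise at two budgets and compare the losses.

The price is exact optimality, which cannot be replaced by an additive tolerance. An aware privatiser can write $Y$ into distant digits of its output while barely changing its loss or distortion. We therefore make no claim about networks that have only approximately converged. On the other hand, Theorems 4 and 5 describe failures that remain even with perfect training.

## 4.2. Choosing the critics

For aware privatisers, comparing $n-1$ classes to one reference class gives a guarantee, and adding any further pairwise critic of the same weight destroys it. Around a cycle, the forces that the critics exert on the privatiser can cancel.

We have not classified graphs with unequal weights. We also do not know whether the complete graph can overlook the last bit when $n$ is even.

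# A. Proof of the rate

We first show that any leak provides a direction in which the loss decreases. At an optimal privatiser this constrains the function $w$, and a convex function can meet these constraints with a large leak only on a small set.

**Lemma A.1.** *The infimum defining $w(D)$ is attained. The function $w$ is finite, convex and nonincreasing, and tends to zero as $D\to\infty$.*

*Proof.* Along a minimising sequence $\mathbb E|Z|$ is bounded, so the laws of $(X,Y,Z)$ have a weak limit point. Distortion and loss are lower semicontinuous.

Blindness means that
$$\mathbb E\big[(1_{Y=y}-\mathbb P(Y=y\mid X))\,f(X,Z)\big]=0$$
for all $y$ and all bounded continuous $f$. This passes to the limit, because the law of $X$ is fixed and $\mathbb P(Y=y\mid X)$ can be approximated in $L^1$ by bounded continuous functions of $X$.

Choosing between two privatisers by a coin flip averages their distortions and at most averages their losses. This gives convexity. Monotonicity is clear, and $w(0)=C(X)<\infty$. Finally, $Z=X1_{|X|>R}$ has distortion at most $R^2$ and loss at most $\ell\,\mathbb E[|X|;|X|>R]$, which tends to zero. ∎

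For the rest of this appendix, assume the setting of Theorem 1.

**Lemma A.2.** *For every privatiser $Z$ of finite distortion, there are a number $L\in[0,1]$ and a bounded random vector $V$ such that:*

1. *$I(Y;Z)\le L\ln n$ and $\mathbb E|V|^2\le L$;*
2. *$Z+sV$ is a privatiser of the same kind for every $s\in\mathbb R$;*
3. *$C(Z+sV)\le C(Z)-2sL$ for $s\le0$, and $C(Z+sV)\le C(Z)-2sL+o(s)$ as $s\downarrow0$.*

*Proof.* **Aware privatisers and a tree.** This includes the aware case with $n=2$.

Choose an optimal coupling for each edge. Sampling along the tree from a root gives a tuple $(Z_1,\dots,Z_n)$ that realises all these couplings at once. Hence $C(Z)=\mathbb ES$, where
$$S=\sum_{\text{edges }yy'}|Z_y-Z_{y'}|.$$
An aware privatiser can generate this tuple. Given $Y=y$, it sets $Z_y=Z$ and samples the other entries from their conditional law. The tuple is then independent of $Y$.

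Let $L=\mathbb P(S>0)$. The event $S=0$ is independent of $Y$, and conditionally on it so is $Z=Z_1$. Therefore
$$I(Y;Z)\le I(Y;Z\mid 1_{S>0})\le L\ln n.$$

Join the points $Z_y$ by segments along the edges. The midpoint of a longest path in this tree lies within $S/2$ of every $Z_y$. The mean $\bar Z=\frac1n\sum_yZ_y$ minimises the average squared distance, so $\frac1n\sum_y|Z_y-\bar Z|^2\le S^2/4$. Define
$$V=2(\bar Z-Z_Y)/S\quad\text{if }S>0,\qquad V=0\quad\text{otherwise}.$$
Then $|V|\le2$ and $\mathbb E|V|^2\le L$. Adding $sV$ multiplies all differences within the tuple by $1-2s/S$, so
$$C(Z+sV)\le\mathbb E\big[\,|S-2s|\,;\,S>0\big].$$
This gives the third claim, directly for $s\le0$ and by dominated convergence as $s\downarrow0$.

**Blind privatisers and two classes.** Let $Q$ be the law of $Z$, and put
$$b(z)=\mathbb P(Y=1\mid Z=z)-\mathbb P(Y=2\mid Z=z),\qquad L=\mathbb E\,b(Z)^2.$$
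The power series of the binary entropy gives
$$I(Y;Z)=\mathbb E\sum_{m\ge1}\frac{b(Z)^{2m}}{2m(2m-1)}\le L\ln2.$$

We have $Q_1-Q_2=2bQ$. Let $\pi$ be an optimal transport plan between $2b_+Q$ and $2b_-Q$. These measures are mutually singular, so $z\ne z'$ for $\pi$-almost every $(z,z')$.

Given $Z$ with $b(Z)\neq0$, sample a partner from $\pi$, conditioning on the first coordinate if $b(Z)>0$ and on the second if $b(Z)<0$. Let $V$ point towards the partner and have length $|b(Z)|$. Put $V=0$ where $b(Z)=0$. This uses only $Z$ and fresh randomness, and $\mathbb E|V|^2=L$.

Write $v=(z'-z)/|z'-z|$. For 1-Lipschitz $\varphi$, the two class means of $\varphi(Z+sV)$ differ by
$$2\,\mathbb E[b(Z)\varphi(Z+sV)]=\int\Big(\varphi\big(z+s|b(z)|v\big)-\varphi\big(z'-s|b(z')|v\big)\Big)\,d\pi.$$
Hence
$$C(Z+sV)\le\int\Big|\,|z-z'|-s\big(|b(z)|+|b(z')|\big)\Big|\,d\pi.$$
Since $\int(|b(z)|+|b(z')|)\,d\pi=2L$, the third claim follows as before. ∎

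For $D>0$, let $\lambda(D)$ be minus the right derivative of $w$. By Lemma A.1, $\lambda$ is nonincreasing, and it is positive wherever $w$ is positive.

**Lemma A.3.** *Let $Z$ be optimal at a budget $D>0$ with $w(D)>0$. Take $L$ from Lemma A.2 and put $\Delta=L/\lambda(D)^2$. Then*
$$\Delta\le D\qquad\text{and}\qquad\lambda(D-\Delta/2)\le3\lambda(D).$$

*Proof.* Write $\lambda=\lambda(D)$. The supporting line of $w$ at $D$ shows that every privatiser $Z'$ satisfies
$$C(Z')+\lambda\,\mathbb E|Z'-X|^2\ge w(D)+\lambda D.$$
Taking $Z'=Z$ shows that $Z$ has distortion exactly $D$. Taking $Z'=Z+sV$ for small $s$ of both signs then gives
$$\mathbb E[(Z-X)\cdot V]=L/\lambda.$$

Now take $s=-1/\lambda$. The resulting privatiser has distortion at most $D-2L/\lambda^2+L/\lambda^2=D-\Delta$, and loss at most $w(D)+2\lambda\Delta$. Hence $\Delta\le D$ and
$$w(D-\Delta)-w(D)\le2\lambda\Delta.$$
By convexity, the left side is at least $\frac\Delta2\lambda(D-\Delta/2)+\frac\Delta2\lambda$. This proves the second claim when $\Delta>0$, and it is trivial when $\Delta=0$. ∎

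*Proof of Theorem 1.* If $w(D)=0$, all $Q_y$ coincide and nothing leaks. Otherwise Lemma A.3 gives $L\le D\lambda(D)^2$, and convexity gives $\lambda(D)\le2(w(D/2)-w(D))/D$. This proves (3.1).

For the first bound, we may assume $A=A(\omega)<\infty$. Call a budget *bad* if some optimal privatiser violates the bound. At a bad budget, $0<w(D)<w_1$, and that privatiser has $L>\omega(w(D))$. Fix $\xi>0$ and split the bad budgets into two sets.

The first set contains those with $\lambda w\ge\xi\,\omega(w)$. By the substitution $u=w(D)$, its outer measure is at most
$$\frac1\xi\int_{\{0<w<w_1\}}\frac{\lambda(D)\,w(D)}{\omega(w(D))}\,dD\le\frac A\xi.$$

At every other bad budget, $\lambda w<\xi L$, that is, $w/\lambda<\xi\Delta$. Consider the disjoint intervals
$$T_i=\{D\in(0,D_0]:3^i\le\lambda(D)<3^{i+1}\},\qquad i\in\mathbb Z,$$
and suppose such a budget $D$ lies in $T_i$. Lemma A.3 gives $[D-\Delta/2,D]\subseteq T_i\cup T_{i+1}$, so $\Delta\le2(|T_i|+|T_{i+1}|)$.

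On $T_i$, the nonnegative function $w$ decreases at speed at least $3^i$. Therefore
$$\sup T_i-D\le\frac{w(D)}{3^i}\le\frac{3w(D)}{\lambda(D)}<6\xi\,(|T_i|+|T_{i+1}|).$$
Summing over $i$, the second set has outer measure at most $12\xi D_0$.

With $\xi=\sqrt{A/(12D_0)}$, the total is at most $2\sqrt{12AD_0}\le7\sqrt{AD_0}$. ∎

# B. Proof of sharpness

*Proof of Theorem 2.* Put $\tau(v)=\int_v^{w_1}\frac{du}{2\omega(u)}$ and $\tau^*=\tau(0)\in(0,\infty]$. The inverse function $v(\tau)$, defined on $[0,\tau^*)$, solves $v'=-2\omega(v)$ and decreases from $w_1$ to $0$.

Let $T\in(0,\tau^*)$ be independent of $Y$, with
$$\mathbb P(T>\tau)=\omega(v(\tau)).$$
This law has no atoms. Let $X=2T$ if $Y=1$ and $X=0$ if $Y=2$. Since $X$ determines $Y$, aware and blind privatisers coincide.

Integrating the tail gives $2\,\mathbb E(T-\tau)_+=v(\tau)$. In particular, $X$ has a finite mean. The function
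$$D(\tau)=\mathbb E\min(T,\tau)^2=-\int_0^\tau s\,v'(s)\,ds$$
increases continuously from $0$ to $\int_0^{w_1}\tau(v)\,dv=A(\omega)/2$. So each budget in the theorem equals $D(\tau)$ for some $0<\tau<\tau^*$.

Given any privatiser, place $T$ and the two class outputs $Z_1,Z_2$ on one probability space, with $Z_1,Z_2$ optimally coupled. Put $M=\frac12(|Z_1-2T|+|Z_2|)$. Then
$$|Z_1-Z_2|\ge2(T-M)_+,\qquad\tfrac12\big(|Z_1-2T|^2+|Z_2|^2\big)\ge M^2.$$
The expression $2\tau(T-M)_++M^2$ has its unique minimum at $M=\min(T,\tau)$. Taking expectations gives
$$\tau\,C(Z)+\mathbb E|Z-X|^2\ge\tau\,v(\tau)+D(\tau).$$
Equality holds exactly when, almost surely,
$$Z_2=\min(T,\tau),\qquad Z_1=2T-\min(T,\tau).$$

These formulas define a privatiser with distortion $D(\tau)$ and loss $v(\tau)$; for the second class it samples its own copy of $T$. Hence $w(D(\tau))=v(\tau)>0$, and every optimal privatiser has these output laws.

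The two laws agree below $\tau$. The remaining mass of the second class sits at $\tau$, and that of the first lies strictly above $\tau$. Thus
$$I(Y;Z)=\mathbb P(T>\tau)\ln2=\omega(C(Z))\ln2.\qquad∎$$

*Proof of Corollary 3.* Let $h_\varepsilon(u)=u^2\ln^{1+\varepsilon}(2+1/u)$, with $h_\varepsilon(0)=0$. Since $u\ln(2+1/u)$ is increasing, $\omega_\varepsilon=\min(1,h_\varepsilon)$ is a rate for $0\le\varepsilon\le1$. The integral $A(\omega_\varepsilon)$ is finite exactly when $\varepsilon>0$.

For $\varepsilon>0$, put $B=\max(1,7\sqrt{A(\omega_\varepsilon)})$ and apply Theorem 1 to the rate $x\mapsto\omega_\varepsilon(Bx/(\gamma\sqrt{D_0}))$. The exceptional set has measure at most $\gamma D_0$. As $h_\varepsilon(Bu)\le B^2h_\varepsilon(u)$, we can take $c_\varepsilon=B^2$.

For $\varepsilon=0$, replace $\omega_0$ on a short interval $[0,u_0]$ by $\omega_0(u_0)\sqrt{u/u_0}$. This gives a rate $\omega\ge\omega_0$ with $\tau^*<\infty$, so the dataset of Theorem 2 is bounded. The number $D_0=A(\omega)/2$ is finite and tends to infinity as $u_0\to0$.

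At every budget below $D_0$, the loss $w$ lies in $(0,w_1]$ and the leak is at least $h_0(w)\ln2$. With $m=\sqrt{D_0}/2\ge1$, the proposed bound is
$$c_0\,h_0(w/m)\ln2\le(c_0/m)\,h_0(w)\ln2.$$
It fails at all these budgets once $m>c_0$. ∎

# C. Counterexamples

Each counterexample has three parts:

- A *comb* holds nearly all the data and reveals the class at a fine scale.
- A *frame* of rare outliers forces the critics to transport mass through the comb, so that moving the comb does not lower the loss.
- A distant *decoy* absorbs the budget.

We use McShane's theorem [11]: a real 1-Lipschitz function on a subset of $\mathbb R^k$ extends to a 1-Lipschitz function on all of it.

## C.1. Frames

Let $p$ be the first coordinate vector of $\mathbb R^k$, and let $t\in\{-1,0,1\}^J$. A *frame for $t$* consists of a finitely supported dataset with class laws $\Lambda_y$, test functions $\varphi_j$ and a number $\kappa>0$, such that:

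- **(F1)** $\varphi_j(z)=t_j\,z\cdot p$ on the cube $[-2,2]^k$, whose interior contains no data.
- **(F2)** $\sum_ya_{jy}\Lambda_y=\kappa t_j(\delta_{2p}-\delta_{-2p})+\rho_j$, where $\int\varphi_j\,d\rho_j=\|\rho_j\|$.

Call $\sigma\in\{-1,1\}^J$ a *sign pattern* if some $F\in\mathbb R^n$ satisfies $\sigma_j\,a_j\cdot F>0$ for all $j$. After scaling $F$, we may assume $\sigma_j\,a_j\cdot F\ge1$; we then call $F$ a *witness*. Sign patterns exist, and the negative of a sign pattern is one too.

**Lemma C.1.** *Every $t\in\{-1,0,1\}^J$ has a frame in the plane. Every sign pattern has a frame on the line.*

*Proof.* For a sign pattern $t$ with witness $F$, take $\varphi_j(z)=t_jz$ and
$$\Lambda_y=\tfrac12(\delta_2+\delta_{-2})+\kappa F_y(\delta_2-\delta_{-2}),$$
with $\kappa$ small. Then $\rho_j$ is a nonnegative multiple of $t_j(\delta_2-\delta_{-2})$, as required.

Now let $t$ be arbitrary. The critics are pairwise nonparallel, so for each $j$ some $F$ is orthogonal to $a_j$ and to no other critic. For small $s>0$, the sign patterns of $F+sa_j$ and $-F+sa_j$ add up to twice the $j$-th unit vector. Padding with opposite pairs if necessary, we can therefore write $-2t$ as a sum of exactly $2J$ sign patterns.

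Let $H=2J+2$. Walk counterclockwise in unit steps along the boundary of $[-3H,3H]\times[0,3H]$, from $P_0=2p$ to $P_m=-2p$. Define $\varphi=(\varphi_j)_j$ on the square $[-2,2]^2$ by (F1), and on the walk as follows:

- In the first $2J$ steps, from $2p$ to $Hp$, go from $2t$ to $0$ by adding these sign patterns.
- From $Hp$ around to $-Hp$, alternate between $0$ and one fixed sign pattern. This takes an even number of steps.
- In the last $2J$ steps, go from $0$ to $-2t$ by adding the same $2J$ sign patterns.

Every increment $\sigma^i=\varphi(P_i)-\varphi(P_{i-1})$ is then a sign pattern.

We check that each $\varphi_j$ is 1-Lipschitz. On the square and the bottom side, it is a 1-Lipschitz function of the first coordinate. Distinct points of the alternating part are at distance at least $1$, and their values differ by at most $1$. Any remaining pair has one point in $[-H,H]\times[-2,2]$ and one on the other three sides. Their distance is at least $2H$, and their values differ by at most $H+1$. So $\varphi_j$ extends to a test function on the plane.

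Let $F^i$ be a witness of $\sigma^i$. Let $\Lambda_y$ be the uniform law on $P_0,\dots,P_m$ plus
$$\kappa\sum_{i=1}^mF^i_y\,(\delta_{P_i}-\delta_{P_{i-1}}),$$
with $\kappa$ small enough that this is a probability measure. The uniform part cancels in $\sum_ya_{jy}\Lambda_y$. By telescoping, the decomposition in (F2) holds with
$$\rho_j=\kappa\sum_i(a_j\cdot F^i+t_j)(\delta_{P_i}-\delta_{P_{i-1}}).$$
The $i$-th coefficient is zero or has sign $\sigma^i_j$. Since the steps have length one,
$$\int\varphi_j\,d\rho_j=\kappa\sum_i|a_j\cdot F^i+t_j|\ge\|\rho_j\|.\qquad∎$$

## C.2. Hiding a comb behind a frame

**Lemma C.2.** *Suppose $t$ has a frame in $\mathbb R^k$, and put $g=\sum_jt_ja_j$. Let $U\in\{0,\dots,M-1\}$ be jointly distributed with $Y$, and let $\nu_u=(\mathbb P(U=u,Y=y))_y$. Assume that $a_j\cdot\nu_u=0$ for all $u$ whenever $t_j=0$. Then the system overlooks $I(Y;U)$ nats in $\mathbb R^k$:*

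1. *for aware privatisers, if $g=0$;*
2. *for blind privatisers, if $g\cdot\nu_u=0$ for all $u$.*

*Proof.* We work with budgets in $[0,K]$ and rescale at the end. We choose $K$ large, then $\eta>0$ small, then an integer $N$ large.

**The dataset.** Fix $R\ge3$ such that the frame lies within distance $R-1$ of the origin. Put $\alpha=\ell/(\kappa N)$ and $o=4RNp$. Independently of $Y$, choose one of three parts:

| Part | Probability | Value of $X$ |
|---|---|---|
| comb | $1-\eta-\alpha$ | $(i+U/M)\,p$, with $i$ uniform on $\{0,\dots,N-1\}$ and independent of $(U,Y)$ |
| frame | $\alpha$ | $NX'$, with $X'\sim\Lambda_Y$ |
| decoy | $\eta$ | $o+(Y/\eta)\,p$ |

The three supports are disjoint. We call the comb and frame together the *main part*. Define $C_{\rm main}$ and $C_{\rm decoy}$ by restricting the expectation in (2.1) to the corresponding event. Then $C\le C_{\rm main}+C_{\rm decoy}$.

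**The loss of the main part.** We claim that the test functions $\psi_j(z)=N\varphi_j(z/N)$ attain $C_{\rm main}(X)$. On the comb, critic $j$ sees the measure
$$\mu_j=(1-\eta-\alpha)\frac nN\sum_{i,u}(a_j\cdot\nu_u)\,\delta_{(i+u/M)p}.$$
If $t_j=0$, this is zero. In general, the terms with a given $i$ have total mass zero. So the mass of $\mu_j$ to the right of any point is at most $\ell/N=\alpha\kappa$ in absolute value.

For $|x|<2N$, let $G(x)$ be the mass to the right of $xp$ under
$$\mu_j+\alpha\kappa t_j(\delta_{2Np}-\delta_{-2Np}).$$
It follows that $t_jG(x)=|G(x)|$. A test function $f$ integrates against this measure to $\int_{-2N}^{2N}G(x)\frac{d}{dx}f(xp)\,dx$. By (F1), $\psi_j$ maximises this integral.

The rest of what critic $j$ sees is a positive multiple of a dilation of $\rho_j$, for which $\psi_j$ is also optimal by (F2). This proves the claim.

On $[-2N,2N]^k$ we have $\hat\psi_y(z)=ng_y\,z\cdot p$. In both cases of the lemma, $\mathbb E[g_Y\mid X]=0$ on the comb. Only the frame contributes, and
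$$C_{\rm main}(X)=\alpha N\,\mathbb E\,\hat\varphi_Y(X')=:c_1$$
does not depend on $K$, $\eta$ or $N$.

**The decoy.** Let $d(D)$ be the infimum of $C_{\rm decoy}(Z)$ subject to $\mathbb E[|Z-X|^2;\text{decoy}]\le D$. On the decoy $X$ determines $Y$, so $d$ is the same for both kinds of privatiser. It is convex, as in Lemma A.1.

The value $d(0)=c_2>0$ is the loss of the dataset $X=Yp$, which does not depend on $K$, $\eta$ or $N$. Moving the decoy to $o$ shows that $d(n^2/\eta)=0$. By Cauchy–Schwarz,
$$d(K)\ge c_2-\ell\sqrt{\eta K}\ge c_2/2$$
for small $\eta$. Convexity now gives
$$d(D')-d(D)\ge\frac{\eta c_2}{2n^2}(D-D')\qquad(0\le D'\le D\le K).\tag{C.1}$$

**An optimal privatiser barely moves the comb.** Let $Z$ be optimal at a budget $D\le K$, and put $D'=\mathbb E[|Z-X|^2;\text{decoy}]$. Comparison with privatisers that only move the decoy gives
$$C(Z)\le c_1+d(D).\tag{C.2}$$

For a lower bound, take test functions $\chi_j$ that attain $C_{\rm decoy}(Z)$, with $\chi_j(o)=0$. Use $\psi_j$ on the ball of radius $RN$ around $0$, and $\chi_j$ on the ball of radius $RN$ around $o$. All values are at most $RN$ in absolute value, and the balls are $2RN$ apart. So the combined function extends to a test function on $\mathbb R^k$. For $N\ge n/\eta$, every point within distance $N$ of $X$ lies in the same ball as $X$.

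If two $\ell$-Lipschitz functions agree within distance $N$ of $X$, their values at $Z$ differ by at most
$$2\ell\,|Z-X|\,1_{|Z-X|>N}\le2\ell\,|Z-X|^2/N.\tag{C.3}$$
Using the combined test functions in (2.1) therefore gives
$$C(Z)\ge\mathbb E[\hat\psi_Y(Z);\text{main}]+d(D')-2\ell K/N.$$

We compare the first term with $c_1=\mathbb E[\hat\psi_Y(X);\text{main}]$. On the frame, the difference is at least $-\ell\sqrt{\alpha K}$ by Cauchy–Schwarz. On the comb, (C.3) shows that it is at least
$$n\,\mathbb E[g_Y\,(Z-X)\cdot p;\text{comb}]-2\ell K/N.$$
This expectation vanishes. In the first case $g=0$. In the second case, $Z$ is independent of $Y$ given $X$, and $\mathbb E[g_Y\mid X]=0$ on the comb. Hence
$$C(Z)\ge c_1+d(D')-\ell\sqrt{\alpha K}-4\ell K/N.$$
Together with (C.1) and (C.2), this gives
$$\mathbb E[|Z-X|^2;\text{comb}]\le D-D'\le\frac{2n^2}{\eta c_2}\Big(\ell\sqrt{\alpha K}+\frac{4\ell K}N\Big).$$
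The right side tends to zero as $N\to\infty$, uniformly in $D$ and $Z$.

**The leak.** Let $\hat U$ be the label $u$ of the point $(i+u/M)p$ nearest to $Z$. These points are $1/M$ apart, so Markov's inequality gives $\mathbb P(\hat U\ne U;\text{comb})\to0$. The law of $(Y,\hat U)$ is thus within total variation distance $\eta+o(1)$ of the law of $(Y,U)$.

Mutual information is continuous on finite alphabets. For $\eta$ small and $N$ large, we get
$$I(Y;Z)\ge I(Y;\hat U)\ge I(Y;U)-\delta.$$

Also $C(Z)\le c_1+c_2$ by (C.2). Meanwhile, the blind privatiser that rounds each comb point down to $ip$ has distortion at most $1$, and leaks at most $(\eta+\alpha)\ln n\le\delta$.

Finally, divide all coordinates by $\sqrt K$. The budgets become $[0,1]$, the loss is at most $(c_1+c_2)/\sqrt K$, and rounding has distortion at most $1/K$. Both are at most $\delta$ for large $K$. ∎

## C.3. Choosing the signs

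*Proof of Theorem 4.* By Lemma C.1, every $t$ has a frame in the plane. For the mixture system, $\sum_ja_j=0$. Apply Lemma C.2 with all $t_j=1$ and $U=Y-1$.

For a graph, let $E$ be a set of edges in which every vertex has even degree. Split $E$ into cycles and orient each cycle. Put $t_j=\pm1$ on $E$ according to this orientation, and $t_j=0$ elsewhere. Then $\sum_jt_ja_j=0$.

Let $U$ label the connected component of $Y$ after the edges in $E$ are removed. Every edge with $t_j=0$ lies inside one component, so $a_j\cdot\nu_u=0$ for all $u$. By Lemma C.2, the system overlooks the entropy of $U$.

For the complete graph, let $E$ contain all edges if $n$ is odd, and all edges outside a perfect matching if $n$ is even. The entropy of $U$ is then $\ln n$ or $\ln(n/2)$ respectively.

For a general graph with a cycle, take $E$ as large as possible, so that it is nonempty. Suppose the graph stayed connected after removing $E$. Then any edge of $E$ could be replaced by a path of at least two edges outside $E$. This keeps all degrees even and contradicts maximality. Hence there are at least two components, and the entropy of $U$ is at least $(\ln n)/n$. ∎

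*Proof of Theorem 5.* Let $t$ be a sign pattern with witness $F$. It has a frame on the line and no zero entries. The vector $g=\sum_jt_ja_j$ has coordinate sum zero, and it is nonzero because $g\cdot F>0$. Let $\Gamma$ be the sum of its positive entries.

Choose the vectors $\nu_u$ as follows:

- For each $y$ with $g_y=0$, put mass $1/n$ on $y$.
- For each pair with $g_y>0>g_{y'}$, put mass $|g_{y'}|/(n\Gamma)$ on $y$ and mass $g_y/(n\Gamma)$ on $y'$.

These vectors sum to the uniform law, so they define a variable $U$. Each is orthogonal to $g$ and is supported on at most two classes. Hence $I(Y;U)\ge\ln n-\ln2$, and Lemma C.2 applies. ∎
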